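# A short proof that finite satisfiability of GP² is in EXP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logic GP² extends guarded two-variable logic, over unary and binary predicates and without constants, by linear constraints on numbers of neighbors. Benedikt, Lu and Tan showed that its finite satisfiability problem is in EXP. We give a simpler proof, which covers equality, binary coefficients, modulus constraints and unguarded unary quantifiers. The neighbors of any element can be listed so that all running totals stay in one box of exponential size. Finite models then correspond to circulations in an explicit graph. The only result that the proof quotes is that linear programming is in polynomial time.

## 1 Introduction

The *finite satisfiability problem* for a logic asks whether a given sentence has a finite model. Guarded two-variable logic with counting quantifiers is a basic example where this differs from ordinary satisfiability and is still decidable. Pratt-Hartmann [17] showed that its finite satisfiability problem is EXP-complete.

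Counting quantifiers compare a number of neighbors with a constant. The logic GP² can also compare such numbers with each other, as in "$x$ has as many red neighbors as blue ones". Properties of this kind arise in the verification of graph neural networks [6]. Finite satisfiability of GP² was shown decidable in [3], and Benedikt, Lu and Tan [5, Theorem 9] proved the optimal EXP bound.

The difficulty is that a sentence places no bound on degrees. The proof in [5] reads the neighbors of an element sorted by type, using an automaton that stores running totals. In that order the totals are unbounded. The automaton is therefore built only to cover the minimal solutions of the local constraints, whose size is controlled by a theorem of Pottier. A second linear system accounts for the remainder. The two are coupled by a large coefficient, which is justified by a bound on solutions of integer programs.

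Here we change the order. If $x$ has as many red neighbors as blue ones and we read them alternately, the running difference never exceeds one. In general, reading each type of neighbor at a rate proportional to its frequency keeps the totals small, *whatever the degree* (Lemma 2). So one finite graph describes all neighborhoods of elements of a given type, and minimal solutions play no role. We also replace the large coefficient by a loop that deletes types, and we build the model in a single step. No bound from integer programming is needed.

The proof is in Section 4. It also bounds the size of models (Section 5). Its ingredients have precedents, which are credited in Section 6. We do not treat the separate results of [5] on spectra.

## 2 Preliminaries

**Basic notions.** Structures are finite and nonempty. We write $[d]$ for $\{1,\dots,d\}$ and $\|\cdot\|$ for the maximum norm. A multiset over a finite set $L$ is a function $f:L\to\mathbb N$. Given weights $w:L\to\mathbb Z^d$, the weight of $f$ is $w(f):=\sum_a f(a)\,w(a)$. For $J\subseteq\mathbb Z^d$, the set $J^*$ consists of all finite sums of members of $J$, with repetition allowed, including $0$.

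Directed graphs may have loops and parallel arcs. If every node of a finite directed graph has equal in-degree and out-degree, then its arcs can be partitioned into simple cycles: follow arcs until a node repeats, remove the cycle found, and iterate.

**Linear algebra and running totals.** We quote one result.

**Fact 1** (Khachiyan [11]). *Given a system of linear equations and non-strict inequalities with integer coefficients, one can decide in polynomial time whether it has a rational solution, and find one if so.*

The next lemma is the one that removes the dependence on degrees.

**Lemma 2** (Interleaving). *Let $|L|\le N$, and let $\|w(a)\|\le K$ for all $a\in L$. The members of any multiset $f$ over $L$ can be listed so that every prefix $g$ satisfies $\|w(g)\|\le\|w(f)\|+NK$.*

*Proof.* Give the $k$-th copy of $a$ the time $k/f(a)\in(0,1]$. Sort by time, breaking ties arbitrarily. A prefix $g$ ending at time $t$ contains all copies with time below $t$ and none with time above $t$. Hence $t f(a)-1\le g(a)\le t f(a)$ for every $a$, and so $\|w(g)-t\,w(f)\|\le NK$. ∎

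**Types.** Fix a finite vocabulary of unary and binary predicates. The terminology is adapted from [5, 17].

**Definition 3** (Types). A *1-type* assigns a truth value to each atom $U(x)$ and $R(x,x)$. A *2-type* assigns a truth value to each atom $R(x,y)$ and $R(y,x)$, and is *silent* if all these values are false. An *edge type* is a triple $e=(\pi,\eta,\pi')$, where $\pi,\pi'$ are 1-types and $\eta$ is a non-silent 2-type. Its *dual* is $\tilde e:=(\pi',\tilde\eta,\pi)$, where $\tilde\eta$ is $\eta$ with $x$ and $y$ exchanged. The set of edge types with first component $\pi$ is $E_\pi$.

In a structure, an ordered pair of distinct elements either is silent or has exactly one edge type. That edge type determines which quantifier-free formulas the pair satisfies. Reversing the pair gives the dual type.

**Definition 4** (Behavior). The *behavior* $\mathrm{bh}(v)$ of an element $v$ is the multiset of edge types of the non-silent pairs $(v,u)$ with $u\ne v$.

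## 3 The logic and its known complexity

Formulas of GP² use the variables $x$ and $y$, unary and binary predicates, and equality. There are no constants or function symbols. Formulas are built from atoms by Boolean connectives and the following two rules, which also apply with $x$ and $y$ exchanged.

- (Unary quantifier) If $\beta$ has no free variable other than $x$, then $\exists x\,\beta$ is a formula.
- (Presburger quantifier) Let each $\alpha_t(x,y)$ be a conjunction of a formula with a *guard* $R(x,y)$, $R(y,x)$ or $x=y$. Let $\kappa_t$ and $\delta$ be integers, and put
$$\tau(x):=\sum_t\kappa_t\cdot\#_y[\alpha_t(x,y)].$$
Then $\tau(x)\circledast\delta$ is a formula, where $\circledast$ is one of $=,\ne,<,\le,>,\ge$, or congruence $\equiv_p$ modulo some $p\ge1$.

The term $\#_y[\alpha(x,y)]$ denotes the number of elements $y$ satisfying $\alpha(x,y)$. All integers are written in binary.

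Guarded existential, universal and counting quantifiers are special cases. So GP² inherits EXP-hardness from guarded two-variable logic with counting [17]. For finite satisfiability, the upper bound was 3NEXP in [3] and is EXP by [5].

## 4 Finite satisfiability in exponential time

We now give the new proof of the following result.

**Theorem 5** (Benedikt, Lu and Tan [5]). *Finite satisfiability of GP² sentences is decidable in deterministic exponential time, with numbers in binary and modulus constraints allowed.*

**Normal form and weights.** A sentence is in *normal form* if it is
$$\varphi\;=\;\forall x\,\gamma(x)\;\wedge\;\bigwedge_{j\in[r]}\exists x\,\beta_j(x)\;\wedge\;\underbrace{\forall x\bigwedge_{i\in[d]}\bigl(U_i(x)\leftrightarrow\tau_i(x)\circledast_i\delta_i\bigr)}_{\varphi_{\mathrm{loc}}},$$
where $r\ge1$, each $\circledast_i$ is $\ge$ or a congruence, and $\gamma$, the $\beta_j$ and all formulas counted in the $\tau_i$ are quantifier-free. The usual renaming of subformulas, spelled out in Appendix A, gives the following.

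**Lemma 6.** *From a GP² sentence $\psi$ one can compute, in exponential time, at most $2^{|\psi|}$ normal form sentences of polynomial length, such that the models of $\psi$ are exactly the reducts of models of these sentences.*

Fix $\varphi$ in normal form, and take types over the predicates occurring in it. Write $\tau_i=\sum_t\kappa_{i,t}\cdot\#_y[\alpha_{i,t}]$. For an edge type $e$ and a 1-type $\pi$, define $w(e),\ell(\pi)\in\mathbb Z^d$ by
$$w(e)_i:=\sum_{t:\ e\,\models\,\alpha_{i,t}(x,y)}\kappa_{i,t},\qquad\qquad \ell(\pi)_i:=\sum_{t:\ \pi\,\models\,\alpha_{i,t}(x,x)}\kappa_{i,t}.$$
A silent pair of distinct elements satisfies no guard. So at an element $v$ of 1-type $\pi$, the vector $(\tau_1,\dots,\tau_d)$ has value $\ell(\pi)+w(\mathrm{bh}(v))$.

Let $Z_{\pi,i}$ be the set of integers $k$ for which $k\circledast_i\delta_i$ has the truth value that $\pi$ gives to $U_i(x)$. Put $S_\pi:=\bigl(\prod_{i}Z_{\pi,i}\bigr)-\ell(\pi)$. Then
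$$\varphi_{\mathrm{loc}}\text{ holds}\iff w(\mathrm{bh}(v))\in S_\pi\ \text{ for every }\pi\text{ and every element }v\text{ of 1-type }\pi.\tag{1}$$

Each $Z_{\pi,i}$ has one of the forms
$$\{\delta_i\}+\{1\}^*,\qquad\{\delta_i-1\}+\{-1\}^*,\qquad F+\{p,-p\}^*\ \text{ with }F\subseteq\{0,\dots,p-1\}.$$
Let $C_\pi$ be the product of the $d$ first summands, shifted by $-\ell(\pi)$. Let $J_\pi\subseteq\mathbb Z^d$ consist of the at most $2d$ starred numbers, each placed in its own coordinate $i$ with zeros elsewhere. Then
$$S_\pi=C_\pi+J_\pi^*.\tag{2}$$

We first show that it is enough to find behaviors whose edge counts agree.

**Definition 7** (Balanced family). A *balanced family* is a finite nonempty set $V$ in which each $v$ carries a 1-type $\pi_v$ and a multiset $f_v$ over $E_{\pi_v}$, such that:

- (Counting) $w(f_v)\in S_{\pi_v}$ for every $v\in V$;
- (Matching) $\sum_v f_v(e)=\sum_v f_v(\tilde e)$ for every edge type $e$.

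**Lemma 8.** *A set $T$ is the set of 1-types realized in some finite model of $\varphi_{\mathrm{loc}}$ if and only if it is the set of 1-types of some balanced family.*

*Proof.* **Suppose a model is given.** Let $V$ be its domain and $f_v:=\mathrm{bh}(v)$. Counting follows from (1), and Matching follows by reversing pairs.

**Suppose a balanced family is given.** List the pairs $(v,e)$, each repeated $f_v(e)$ times, as $(v_0,e_0),\dots,(v_{m-1},e_{m-1})$. If $m=0$, take $V$ with its 1-types and with all pairs silent. Otherwise, Matching provides a permutation $\mu$ of $\mathbb Z_m$ such that $e_{\mu(h)}=\tilde e_h$ for all $h$.

Take the domain $V\times\mathbb Z_m\times\{0,1\}$, and give each copy of $v$ the 1-type $\pi_v$. For all $i,j\in\mathbb Z_m$, with $h:=i+j$, give the pair
$$\bigl((v_h,\,i,\,0),\ (v_{\mu(h)},\,j,\,1)\bigr)$$
the edge type $e_h$, and its reverse the type $\tilde e_h=e_{\mu(h)}$. This agrees with the 1-types at both ends, since $e_k\in E_{\pi_{v_k}}$ for every $k$. The two ends are distinct and determine $(i,j)$, so no pair is assigned twice. Make all other pairs silent.

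For fixed $i$, the index $i+j$ takes each value in $\mathbb Z_m$ once as $j$ varies. So $(v,i,0)$ has behavior $f_v$. For fixed $j$, the index $\mu(i+j)$ takes each value once as $i$ varies. So $(v,j,1)$ has behavior $f_v$ too. By Counting and (1), the structure satisfies $\varphi_{\mathrm{loc}}$. ∎

**The main construction.** Let $L_\pi$ be the disjoint union of $E_\pi$ and $J_\pi$. Call each $b\in J_\pi$ a *slack label*, and give it weight $w(b):=-b$. By (2), for every multiset $f$ over $E_\pi$,
$$w(f)\in S_\pi\iff f\text{ can be padded with slack labels to a multiset with weight in }C_\pi.\tag{3}$$
Choose $N,K\le 2^{O(|\varphi|)}$ so that, for all $\pi$, we have $|L_\pi|\le N$ and all vectors in $C_\pi\cup\{w(a):a\in L_\pi\}$ have norm at most $K$.

**Definition 9** (Counter graph). The nodes of the directed graph $G_\pi$ are the vectors $s\in\mathbb Z^d$ with $\|s\|\le(N+1)K$. It has

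- an arc from $s$ to $s+w(a)$ labeled $a$, whenever $a\in L_\pi$ and both ends are nodes;
- an unlabeled *reset arc* from $c$ to $0$, for each $c\in C_\pi$.

**Definition 10** (Flow system). For a set $T$ of 1-types, the linear system $\mathcal Q_T$ has one nonnegative variable, called the *flow*, for each arc of each $G_\pi$ with $\pi\in T$. Let $X_e$ be the total flow on arcs labeled $e$, which is $0$ if there are no such arcs. Let $Y_\pi$ be the total flow on the reset arcs of $G_\pi$. The constraints are:

- (Conservation) at each node of each graph, inflow equals outflow;
- (Matching) $X_e=X_{\tilde e}$ for every edge type $e$.

The set $T$ is *feasible* if $\mathcal Q_T$ has a rational solution with $Y_\pi\ge1$ for all $\pi\in T$.

**Lemma 11.** *A nonempty set $T$ is the set of 1-types of some balanced family if and only if it is feasible.*

*Proof.* **Suppose a balanced family with set of 1-types $T$ is given.** Let $v$ have 1-type $\pi$. By (3), pad $f_v$ to a multiset of weight $c\in C_\pi$, and list this multiset as in Lemma 2. The running totals have norm at most $K+NK$, so they trace a walk from $0$ to $c$ in $G_\pi$. Close the walk with the reset arc from $c$.

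Let the flow on an arc be the number of times it is traversed, summed over all $v$. Conservation holds because the walks are closed. Matching holds because $X_e=\sum_v f_v(e)$. Finally, $Y_\pi$ is the number of members of 1-type $\pi$, which is at least $1$ for $\pi\in T$.

**Suppose $T$ is feasible.** The system $\mathcal Q_T$ is homogeneous, so after clearing denominators we have an integer solution with all $Y_\pi\ge1$. Fix $\pi\in T$. Take each arc of $G_\pi$ as many times as its flow. By Conservation, these arcs can be partitioned into simple cycles.

A simple cycle enters $0$ at most once, so it contains at most one reset arc. If it contains the reset arc from $c$, its labels have total weight $c\in C_\pi$. If it contains none, they have total weight $0$.

For each cycle of the first kind, create a member of 1-type $\pi$ holding the labels of that cycle. There is at least one such member, as $Y_\pi\ge1$. Give one of them, in addition, the labels of all cycles of the second kind. Every member still holds a multiset with weight in $C_\pi$.

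Do this for each $\pi\in T$, and let $f_v$ be the multiset held by $v$ with the slack labels removed. Counting holds by (3). Matching holds because $\sum_v f_v(e)=X_e$. ∎

It remains to compute the largest feasible set of 1-types satisfying $\gamma$.

*Proof of Theorem 5.* By Lemma 6, it suffices to treat $\varphi$ in normal form. Run the following procedure.

1. Let $T$ be the set of 1-types satisfying $\gamma$.
2. While there is $\pi\in T$ such that $\mathcal Q_T$ has no rational solution with $Y_\pi\ge1$, delete $\pi$ from $T$.
3. Accept if and only if each $\beta_j$ is satisfied by some member of $T$.

**Suppose the procedure accepts.** The final $T$ is nonempty, since $r\ge1$. For each $\pi\in T$, the system $\mathcal Q_T$ has a solution with $Y_\pi\ge1$. The sum of these solutions shows that $T$ is feasible. By Lemmas 11 and 8, some finite model of $\varphi_{\mathrm{loc}}$ realizes exactly the 1-types in $T$. By steps 1 and 3, it satisfies $\varphi$.

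**Suppose $\varphi$ has a finite model.** The set $T'$ of 1-types it realizes is feasible, by Lemmas 8 and 11. Initially $T'\subseteq T$. As long as this inclusion holds, any solution of $\mathcal Q_{T'}$ extends by zeros to a solution of $\mathcal Q_T$. So no member of $T'$ is ever deleted, and the procedure accepts.

**Running time.** There are $2^{O(|\varphi|)}$ 1-types and edge types. Each $G_\pi$ has $(2(N+1)K+1)^d\le 2^{O(|\varphi|^2)}$ nodes, each with at most $N+1$ outgoing arcs. So each system, whose coefficients lie in $\{-1,0,1\}$, can be written down in time $2^{O(|\varphi|^2)}$. The number of systems tested is at most quadratic in the number of 1-types. By Fact 1, the total time is $2^{O(|\varphi|^2)}$. ∎

The appendix of [5] also allows existentially quantified numbers in the constraints of a normal form sentence. The same proof covers this extension; see Appendix B.

## 5 The size of finite models

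**Corollary 12.** *There is a polynomial $q$ such that every finitely satisfiable GP² sentence $\psi$ has a model with at most $2^{2^{q(|\psi|)}}$ elements.*

*Proof.* Take a normal form sentence from Lemma 6 that the procedure accepts. The solutions supplied by Fact 1 have exponential bit length. This remains true after adding them and clearing denominators. So the sum $M$ of all flows in the resulting integer solution is at most doubly exponential. Lemma 11 gives a balanced family with $|V|\le M$ and $m\le M$. Lemma 8 turns it into a model with at most $2M^2$ elements. ∎

Doubly exponential size is already necessary for guarded two-variable logic with counting; see [9] and the introduction of [17].

## 6 Related work

The closest work is [5], where Theorem 5 was first proved. We keep its behaviors, its Matching condition, and its idea of solving for flows through states that record running totals. The changes are as follows.

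| Task | In [5] | Here |
|---|---|---|
| Describe sums of behaviors | A Kleene star lemma, built from Pottier's bound [15], an acyclic unambiguous automaton, flow decomposition and a separate homogeneous system | Interleaving and cycle decomposition |
| Ensure that zero-weight parts belong to some element | Implications, made linear using bounds on solutions of integer programs [14] | Deletion of 1-types |
| Build a structure | A multigraph, followed by repeated duplication and swapping | One explicit assignment of edges |

Lemma 2 is a weak form of the Steinitz lemma [18]. The full lemma gives a bound independent of $N$. We do not need that, because an exponential $N$ still gives a box of exponential size. A proportional schedule with a bound of the same order as ours is used by Enea, Habermehl, Inverso and Parlato [8]. Eisenbrand and Weismantel [7] use the Steinitz lemma to treat solutions of integer programs as walks on lattice points, and our counter graph is a graph of this kind.

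Homogeneous linear systems for finite satisfiability with counting appear in [13, 17]. Splitting a neighborhood into a base part and periodic parts, which can be returned to any element of the same type, goes back to [3]. It also underlies the "phantom" vertices of [4], which proves decidability of GP² with global cardinality constraints. Our cycles without a reset arc play the role of these periodic parts.

Type elimination is due to Pratt [16]. It is combined with linear systems for description logics in [1, 2], and Lu and Tan [12] apply it to GP² over possibly infinite structures. The assignment of edges in Lemma 8 is an instance of the standard construction of covering graphs from voltages [10].

## 7 Conclusion

Once neighbors are read in an interleaved order, finite satisfiability of GP² reduces directly to exponentially many linear programs of exponential size. Our construction multiplies the numbers of elements of all 1-types by a common factor. It therefore does not compute spectra, and it does not handle the general global cardinality constraints of [4].

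## References

1. F. Baader, B. Bednarczyk and S. Rudolph. Satisfiability and query answering in description logics with global and local cardinality constraints. *ECAI*, 2020.
2. F. Baader and A. Ecke. Extending the description logic ALC with more expressive cardinality constraints on concepts. *GCAI*, 2017.
3. B. Bednarczyk, M. Orłowska, A. Pacanowska and T. Tan. On classical decidable logics extended with percentage quantifiers and arithmetics. *FSTTCS*, 2021.
4. M. Benedikt, C.-H. Lu, A. Perry and T. Tan. Deciding two-variable logic with global and local Presburger quantification. arXiv:2610.39108, 2026.
5. M. Benedikt, C.-H. Lu and T. Tan. Analysis of logics with arithmetic. *CSL*, 2026. Numbering and appendices refer to arXiv:2508.03574.
6. M. Benedikt, C.-H. Lu and T. Tan. Decidability of graph neural networks via logical characterizations. arXiv:2404.18151. Conference version, with B. Motik, in *ICALP*, 2024.
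7. F. Eisenbrand and R. Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. *ACM Transactions on Algorithms*, 16(1), 2020.
8. C. Enea, P. Habermehl, O. Inverso and G. Parlato. On the path-width of integer linear programming. arXiv:1408.5958, 2014.
9. E. Grädel, M. Otto and E. Rosen. Two-variable logic with counting is decidable. *LICS*, 1997.
10. J. L. Gross. Voltage graphs. *Discrete Mathematics*, 9, 1974.
11. L. G. Khachiyan. A polynomial algorithm in linear programming. *Soviet Mathematics Doklady*, 20, 1979.
12. C.-H. Lu and T. Tan. On two-variable guarded fragment logic with expressive local Presburger constraints. *Logical Methods in Computer Science*, 20(3), 2024.
13. C. Lutz, U. Sattler and L. Tendera. The complexity of finite model reasoning in description logics. *Information and Computation*, 199, 2005.
14. C. Papadimitriou. On the complexity of integer programming. *Journal of the ACM*, 28(4), 1981.
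15. L. Pottier. Minimal solutions of linear Diophantine systems: bounds and algorithms. *RTA*, 1991.
16. V. R. Pratt. Models of program logics. *FOCS*, 1979.
17. I. Pratt-Hartmann. Complexity of the guarded two-variable fragment with counting quantifiers. *Journal of Logic and Computation*, 17(1), 2007.
18. E. Steinitz. Bedingt konvergente Reihen und konvexe Systeme. *Journal für die reine und angewandte Mathematik*, 143, 1913.

## A Proof of Lemma 6: reduction to normal form

Start with $\psi$. While the current sentence contains a quantifier, choose an innermost quantified subformula and proceed as below, exchanging $x$ and $y$ where necessary.

- **It is $\tau(x)\circledast\delta$.** If it is not a congruence, first write it as a Boolean combination of $\tau(x)\ge\delta$ and $\tau(x)\ge\delta+1$. Replace each of the one or two resulting constraints $\rho(x)$ by $U(x)$, for a fresh predicate $U$, and record $\forall x\,(U(x)\leftrightarrow\rho(x))$.
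- **It is $\exists x\,\beta(x)$.** Branch into two cases. In one, replace it by *true* and record $\exists x\,\beta(x)$. In the other, replace it by *false* and record $\forall x\,\neg\beta(x)$.

Each step preserves the following invariant. A structure satisfies $\psi$ if and only if, on some branch, some expansion of it satisfies the current sentence and everything recorded.

A branch has at most $|\psi|$ steps. Each step replaces a subformula by a bounded number of symbols and records at most two sentences of comparable length to that subformula. So there are at most $2^{|\psi|}$ branches, each with output of polynomial length.

At the end of a branch, the current sentence is a Boolean combination of truth values. Let $\gamma$ be its conjunction with the formulas $\neg\beta$ from the recorded sentences $\forall x\,\neg\beta$. Conjoining $\forall x\,\gamma$, the other recorded sentences and $\exists x\,(x=x)$ gives a sentence in normal form. ∎

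## B Constraints with existentially quantified numbers

Suppose that $\varphi_{\mathrm{loc}}$ may also contain conjuncts
$$U_i(x)\to\exists z_1,\dots,z_k\in\mathbb N\ \Bigl(\tau_i(x)+\sum_{t}\lambda_t z_t=\delta_i\Bigr),$$
with integers $\lambda_t$ in binary. The relations $<,\le,>,\ge$ reduce to this form with one more variable.

Put $Z_{\pi,i}:=\{\delta_i\}+\{-\lambda_1,\dots,-\lambda_k\}^*$ if $\pi$ makes $U_i(x)$ true, and $Z_{\pi,i}:=\mathbb Z=\{0\}+\{1,-1\}^*$ otherwise. Then (1) and (2) hold as before, with $|J_\pi|=O(|\varphi|)$ and $N,K\le2^{O(|\varphi|)}$. The rest of Section 4 uses nothing else about $\varphi_{\mathrm{loc}}$. Hence finite satisfiability of these sentences is in EXP as well.
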